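# The Price of Modularity in Predictive Time Series Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictive modular classifier keeps one predictor for each candidate source, summarizes the record of each predictor separately, and classifies from the summaries. We determine how large the summaries must be when the correct predictor is imperfect. Observations and predictions lie in $[0,1]$. In time-averaged absolute deviation, the correct predictor is within $\eta$ of the conditional mean and the other $K-1$ are at least $\epsilon$ away. Suppose that $2000\epsilon^2\le\eta\le\epsilon/100$, that $\delta\le1/4$, and that there are at least $200\epsilon^{-2}\ln(8K/\delta)$ observations. Then the number of bits per module needed for error probability $\delta$ is of order
$$\frac{\eta^2}{\epsilon^4}\ln\frac K\delta ,$$
apart from an additive $2\log_2(1/\epsilon)$. The lower bound holds for every modular system. It is attained by a recursive algorithm with shared random membership functions. For two sources, feedback between the modules does not evade the lower bound, and at fixed $\delta$ the least VC dimension of a decision module is of order $\eta^2/\epsilon^4$. We also prove a completeness theorem for two sources: on compact convex tasks, sum/product inference converges robustly whenever some modular system with a fixed elementary decision program does.

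## 1 Introduction

Consider the following *time series classification* problem. A series $X_1,X_2,\dots$ comes from one of $K$ sources. A predictor has been trained for each source, but even the correct predictor is inexact. The source must be identified from the performance of the predictors.

Petridis and Kehagias [12] proposed the *predictive modular fuzzy system* (PREMOFS) for this problem. In its sum/product form, each source accumulates a membership grade from its own prediction errors, and the largest grade wins. They proved convergence to the predictor of least Cesàro mean square error. They also argued for two advantages of the design. It is *modular*, since one module can be replaced without touching the others. It is *robust*, since the correct predictor only has to outperform its competitors. They left open the choice among many possible membership functions and decision modules.

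This paper asks how far modularity and robustness are compatible when these choices are made in the best possible way. Let the correct predictor deviate from the conditional mean of the series by at most $\eta$ on the average, and every other predictor by at least $\epsilon$. The rule of [12] converges if $\eta<\epsilon^2$. A *lumped* rule, which examines the errors of two predictors together at every step, only needs $\eta<\epsilon/3$. This is the Scheffé comparison of [4]. Between $\epsilon^2$ and $\epsilon$, therefore, the source is identifiable, but it is unclear whether separately computed summaries can identify it.

We show that they can, and we find the cost. In the range stated in the abstract, each module must report of order $(\eta^2/\epsilon^4)\ln(K/\delta)$ bits, however long the series is. This many bits, together with a rounded ordinary grade, are enough. When $\eta$ is a fixed fraction of $\epsilon$, the cost is of order $\epsilon^{-2}\ln(K/\delta)$. This is also the order of the number of observations that our algorithm needs.

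The earlier work closest to ours is as follows. Aiyer, Mansour, Moran and Shao [1] show that the log-likelihood score cannot rank distributions by total variation, although a pairwise test can do so approximately. That result concerns one particular summary. Han [7] and Shalaby and Papamarcou [14] study distributed tests with messages of zero rate, and show the decisive role of the marginal distributions. Our completeness theorem carries this idea over to real-valued summaries, using the Ramsey theory of [2, 3] and reverse hypercontractivity [11]. Hadar, Liu, Polyanskiy and Shayevitz [6] determine the communication needed to detect a correlation between two strings of bits. We use their inequality, the majority reduction of [8], and the link between VC dimension and communication in [10]. Estimation through the characteristic function of a random sum comes from the sketching literature [9, 13].

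Two constructions are new here. The first is a family of random membership functions for which a robust comparison of two predictors appears as a *phase*. The second is a multiscale source for which such a comparison is as hard as detecting a correlation of order $\epsilon^2/\eta$. To our knowledge, neither side of the resulting trade-off was known.

Section 2 defines modular systems, and Section 3 gives the algorithm. Section 4 states the theorems. Section 5 discusses their scope, and Section 6 concludes. The proofs are in the Appendix.

## 2 Classification by Separate Modules

The observations $X_s$ and the predictions $\hat X_s^k$, $k=1,\dots,K$, take values in $[0,1]$, and $K\ge2$. Let $\mathcal F_{s-1}$ be the information available before $X_s$ is observed. It contains the past, any external inputs, and the predictions of $X_s$. Write
$$r_s=E(X_s\mid\mathcal F_{s-1}),\qquad e_s^k=X_s-\hat X_s^k .$$
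Neither stationarity nor independence is assumed. For a time $t$, the Cesàro average over $s=1,\dots,t$ is denoted by $\langle\cdot\rangle$. The inaccuracy of predictor $k$ is
$$D_t^k=\langle|r-\hat X^k|\rangle. \tag{1}$$
It excludes the unpredictable noise $X_s-r_s$ and is not directly observable.

In a **modular system**, module $k$ sends a *report* at time $t$. The report is any measurable function of the history $(\hat X_s^k,X_s)_{s\le t}$ and of a random seed. The seed is shared by the whole system and is independent of the process. A *decision module* computes the classification $\hat Z_t$ from the reports and the seed.

An example is the sum/product recursion with a positive membership function $g$ and positive initial grades:
$$\mu_t^k=\frac{\mu_{t-1}^k\,g(\hat X_t^k,X_t)}{\sum_l\mu_{t-1}^l\,g(\hat X_t^l,X_t)},\qquad \hat Z_t=\arg\max_k\mu_t^k. \tag{2}$$
It is modular because the denominator does not affect the decision. The Gaussian choice $g(u,x)=e^{-(x-u)^2/\sigma^2}$ gives the rule of [12].

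A system is **$(\eta,\epsilon,\delta)$-reliable at time $t$** if, for every process and every $m$,
$$P\big(D_t^m\le\eta,\ \ D_t^k\ge\epsilon\text{ for all }k\ne m,\ \ \hat Z_t\ne m\big)\le\delta. \tag{3}$$

We use two measures of cost. The reports have **length** $b$ if each takes at most $2^b$ values. For real-valued reports the decision module must be restricted instead, since one real number can encode a whole history. Let $K=2$ and fix the seed. Each possible second report determines the set of first reports that lead to $\hat Z_t=1$. The decision module has **size** at most $V$, where $V\ge1$, if this family of sets has VC dimension at most $V$ for every seed.

A comparison of two grades has size 1. If the reports lie in $\mathbb R^d$ and the decision is a Boolean combination of $n$ polynomial inequalities of degree at most $p$, the size is $O(d\ln(2np))$ [5].

Finally, in a **system with feedback** the modules write in turn on a common blackboard, and each message may depend on the earlier ones. The decision is a function of the blackboard and the seed. The system uses $b$ bits if, for each seed, there are at most $2^b$ possible transcripts.

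## 3 Inference by Phases

For two predictors put $\xi_s=e_s^2-e_s^1$ and $\bar e_s=(e_s^1+e_s^2)/2$. The Gaussian sum/product rule uses the statistic $\langle\bar e\,\xi\rangle$, which splits into one term for each module. The Scheffé rule uses $\langle\bar e\,\mathrm{sign}\,\xi\rangle$, which is more robust but does not split. We interpolate between them with $\langle\bar e\arctan(2^j\xi)\rangle$, and recover each such statistic as the phase of a correlation between reports.

Fix $\eta,\epsilon,\delta$ and $t$. Let $J$ be the least integer with $2^J\ge200\eta/\epsilon^2$. For $j=1,\dots,J$ set
$$\alpha_j=\frac{2^{-j}}{32\eta},\qquad N_j=\Big\lceil10^6\,4^j\ln\frac{2^{J-j+4}K}{\delta}\Big\rceil .$$
A *random penalty of level $j$* is a function
$$h(e)=\sum_{(\theta,\tau)}\theta\,|e-\tau|, \tag{4}$$
where $(\theta,\tau)$ runs through a Poisson process on $(0,\infty)\times[-1,1]$ with intensity
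$$\frac{\alpha_j}{t}\cdot\frac{e^{-\theta/2^j}}{\theta}\,d\theta\cdot\frac{d\tau}{2}. \tag{5}$$
The sum converges almost surely, because $E\sum\theta<\infty$.

**Phase Algorithm**

*Module $k$.* For each level $j$, run $N_j$ independent copies of steps 1 and 2.

1. Take independent penalties $h_1,\dots,h_t$ of level $j$, the same for all modules. Starting from $S_0^k=0$, compute
$$S_s^k=S_{s-1}^k+h_s(e_s^k). \tag{6}$$
2. Report a random $Y^k\in\{\pm1\pm i\}$ with conditional mean $\exp(iS_t^k)$. This rounding is independent in different modules.

The module also reports $Q^k$, which is $\frac12\langle(e^k)^2\rangle$ rounded to the nearest multiple of $\eta$.

*Decision module.* To compare sources $k<l$, let $\hat\Phi_j$ be the average of $Y^l\overline{Y^k}$ over the copies of level $j$. Put
$$\hat B_0=Q^l-Q^k,\qquad \hat B_j=\alpha_j^{-1}\arg\hat\Phi_j\quad(1\le j\le J), \tag{7}$$
using the principal argument and $\arg0=0$. Find the first $j$ with $|\hat B_j|>4\eta$. Source $k$ wins if this $\hat B_j$ is positive, and source $l$ wins if it is negative. If there is no such $j$, neither wins. Output the source that wins all its comparisons, or source 1 if there is none.

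Note that $\exp(-S_s^k)$ is an unnormalized product grade with random membership functions $\exp(-h_s)$.

## 4 Limits of Modular Classification

Throughout, $c$ and $C$ denote positive absolute constants.

### 4.1 The cost of robustness

**Theorem 1** *Suppose that*

**A1** $0<\delta\le1/4$ *and* $t\ge200\,\epsilon^{-2}\ln(8K/\delta)$,

**A2** $0<\epsilon^2/100\le\eta\le\epsilon/100$.

*Then the phase algorithm is $(\eta,\epsilon,\delta)$-reliable at time $t$, and its reports have length at most*
$$C\,\frac{\eta^2}{\epsilon^4}\ln\frac K\delta+2\log_2\frac1\epsilon .$$
*For $K=2$, its decision module has size at most $C(\eta^2/\epsilon^4)\ln(1/\delta)$.*

**Theorem 2** *Suppose that **A1** holds and that*

**B1** $0<2000\,\epsilon^2\le\eta\le\epsilon$.

*Let a system be $(\eta,\epsilon,\delta)$-reliable at time $t$.*

*(a) If it is modular with reports of length $b$, then $b\ge c\,(\eta^2/\epsilon^4)\ln(K/\delta)$.*

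*(b) If $K=2$ and it uses $b$ bits with feedback, then $b\ge c\,(\eta^2/\epsilon^4)\ln(1/\delta)$.*

*(c) If $K=2$ and it is modular, with arbitrary reports and a decision module of size at most $V$, then $V\ge c\,\eta^2/\epsilon^4$.*

In the common range of the two theorems, the bounds on report length match in all four parameters $\eta,\epsilon,K,\delta$, apart from the bits used for $Q^k$.

For two sources and fixed $\delta$, the bounds on size match with no additive term. Within the same range, the separation attainable with size $V$ is therefore
$$\epsilon\asymp\sqrt\eta\;V^{-1/4}.$$
It improves from order $\sqrt\eta$ to order $\eta$ as $V$ grows from order 1 to order $\eta^{-2}$.

### 4.2 Completeness of sum/product inference

Theorem 1 attains any prescribed error probability. We now ask when a *fixed* decision module can make the error probability tend to zero. In this subsection $K=2$.

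A modular system is **elementary** if its reports lie in a fixed $\mathbb R^d$ and its decision is computed by a fixed finite program without loops. The program may use real constants, arithmetic, $\exp$, $\ln$ and comparisons. This includes max/min rule bases and feedforward networks with logistic or piecewise linear units. Coefficients that depend on time or on the seed may be passed in the reports. The modules themselves remain arbitrary.

As in [12], a task can be described by Cesàro limits alone. A deterministic sequence $(\hat X_s^1,\hat X_s^2,X_s)$ has **type** $\lambda$ if its empirical distributions converge weakly to the probability measure $\lambda$ on $[0,1]^3$. A **task** is a set of types for which source 1 is declared correct.

A system **converges** on a task if, for every sequence with type in the task, $P(\hat Z_t=1)\to1$, and $P(\hat Z_t=2)\to1$ when the two predictors are exchanged. A type is **balanced** if $(\hat X^1,X)$ and $(\hat X^2,X)$ have the same law under it.

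**Theorem 3** *Let $\mathcal S$ be a nonempty, weakly compact, convex task. The following are equivalent.*

**C1** *Some elementary modular system converges on a weak neighborhood of $\mathcal S$.*

**C2** *No type in $\mathcal S$ is balanced.*

**C3** *There is a continuous $g:[0,1]^2\to(0,1]$ such that (2) gives $\mu_t^1\to1$ for every sequence with type in some weak neighborhood of $\mathcal S$.*

The neighborhood expresses tolerance to small perturbations of the data. Under this requirement, extra grades and other elementary connectives do not enlarge the class of solvable convex tasks. A suitable membership function in (2) is enough.

**Corollary 4** *Consider the processes for which, almost surely, $\limsup D_t^m\le\eta$ and $\liminf D_t^k\ge\epsilon$, where $\{m,k\}=\{1,2\}$.*

*(a) If $\eta<\epsilon^2$, the Gaussian sum/product rule gives $\mu_t^m\to1$ almost surely.*

*(b) If $\epsilon^2<L^{-2}<\eta$ for some integer $L\ge2$, no elementary modular system has $P(\hat Z_t=m)\to1$ for all these processes.*

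So the threshold for convergence is $\eta=\epsilon^2(1+O(\epsilon))$, and the original rule of [12] attains it.

## 5 General Considerations

**A. Origin of the cost.** The cost comes from summarizing each history separately. For two sources, a unit that receives both errors at every step can compute the Scheffé statistic with one accumulator. Such a unit receives more and more bits as $t$ grows, so it does not contradict Theorem 2(b).

**B. Other forms of PREMOFS.** The normalized max/min rule and the thresholded rules of [12] couple the grades at every step. They are not modular in the sense of Section 2, and Theorem 3 does not cover them. Their finite-precision implementations are systems with feedback.

**C. The hard processes.** Theorem 2 uses binary observations and independent, identically distributed time steps. Each predictor is driven by its own external input. The bound is for the worst case, and a particular family of sources may be easier.

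**D. Parameters.** The phase algorithm uses $\eta,\epsilon,\delta$ and $t$ as design parameters. Its constants are large and have not been optimized. We claim optimality in order only.

## 6 Conclusion

For bounded scalar time series, under the conditions of Section 4, we have shown the following.

1. Robust modular classification costs of order $(\eta^2/\epsilon^4)\ln(K/\delta)$ bits per module, apart from one rounded grade.
2. For two sources, feedback does not remove this cost. With arbitrary reports it reappears as the size of the decision module.
3. For two sources, sum/product inference is complete among elementary modular systems, with respect to robust convergence on compact convex tasks.

Vector observations, switching sources, and the cost per module with feedback and many sources are not settled here.

## A Appendix

### A.1 Proof of Theorem 1

We show that a given comparison fails with probability at most $\delta/K$, in the sense of (3). A union bound then gives reliability. Exchanging the two sources only reverses the signs below, so call the correct source 1 and its competitor 2.

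Put $\psi_0(y)=y$ and $\psi_j(y)=\arctan(2^jy)$ for $j\ge1$. With $\xi$ and $\bar e$ as in Section 3, define
$$B_j=\langle\bar e\,\psi_j(\xi)\rangle,\qquad G_j=\tfrac12\langle\xi\,\psi_j(\xi)\rangle\ge0 .$$
Here $\xi_s=\hat X_s^1-\hat X_s^2\in[-1,1]$ is $\mathcal F_{s-1}$-measurable. For all $j\ge0$,
$$|\psi_j(\xi_s)|\le2,\qquad\psi_j(\xi_s)^2\le2^j\xi_s\psi_j(\xi_s),\qquad G_{j+1}\le2G_j. \tag{8}$$

*Step 1: the noise.* Let $M_j=\sum_{s\le t}(X_s-r_s)\psi_j(\xi_s)$ and $\gamma=2^{1-j}$. Given $\mathcal F_{s-1}$, the variable $X_s-r_s$ has mean zero and lies in an interval of length one. Hoeffding's lemma gives
$$E\exp\Big(\pm\gamma M_j-\frac{\gamma^2}8\sum_{s\le t}\psi_j(\xi_s)^2\Big)\le1 .$$
By Markov's inequality and (8), outside an event of probability $2e^{-\gamma\eta t}$,
$$|M_j|/t\le G_j/2+\eta. \tag{9}$$
Since $2^J\le400\eta/\epsilon^2$, condition **A1** gives $y:=2^{1-J}\eta t\ge\ln(8K/\delta)$. So (9) holds for all $0\le j\le J$, except with probability
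$$2\sum_{n\ge0}e^{-2^ny}\le4e^{-y}\le\frac{\delta}{2K}.$$
Now $\bar e_s=(X_s-r_s)+(r_s-\hat X_s^1)+\xi_s/2$. Therefore (9) and $D_t^1\le\eta$ imply
$$|B_j-G_j|\le G_j/2+3\eta. \tag{10}$$

*Step 2: the phase.* Condition on the process. For $j\ge1$, let $\Phi_j$ be the mean of $Y^2\overline{Y^1}$ at level $j$. It equals the mean of $\exp i(S_t^2-S_t^1)$. Put $\Delta_s(\tau)=|e_s^2-\tau|-|e_s^1-\tau|$. For real $\Delta$,
$$\int_0^\infty(e^{i\theta\Delta}-1)\frac{e^{-\theta/2^j}}\theta\,d\theta=-\tfrac12\ln(1+4^j\Delta^2)+i\psi_j(\Delta). \tag{11}$$

To the left of both errors, $\Delta_s=\xi_s$. To the right of both, $\Delta_s=-\xi_s$. Between them $\Delta_s$ is linear, so the odd function $\psi_j$ contributes zero there. The left and right parts of $[-1,1]$ differ in length by $e_s^1+e_s^2$. Hence
$$\tfrac12\int_{-1}^1\psi_j(\Delta_s(\tau))\,d\tau=\bar e_s\psi_j(\xi_s).$$
The exponential formula for Poisson processes, with (5) and (11), now gives
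$$\Phi_j=\exp(-\alpha_jA_j+i\alpha_jB_j),\qquad0\le A_j\le\tfrac12\langle\ln(1+4^j\xi^2)\rangle\le2^jG_j. \tag{12}$$
Here we used $|\Delta_s|\le|\xi_s|$ and $\ln(1+z^2)\le z\arctan z$. The latter follows by differentiation from $z/(1+z^2)\le\arctan z$ for $z\ge0$.

*Step 3: the estimates.* The real and imaginary parts of $Y^2\overline{Y^1}$ lie in $[-2,2]$. With $\zeta_j=2^{-j}/200$, Hoeffding's inequality gives
$$P(|\hat\Phi_j-\Phi_j|>\zeta_j)\le4e^{-N_j\zeta_j^2/16}\le2^{j-J-2}\delta/K .$$
These probabilities sum to at most $\delta/(2K)$. From now on, exclude these events and those of Step 1, and assume $D_t^1\le\eta$ and $D_t^2\ge\epsilon$.

Suppose that $j\ge1$ and $G_j\le32\eta$. Then $|\Phi_j|\ge1/e$ by (12), and $\alpha_j|B_j|\le51/64$ by (10). The angle between $\hat\Phi_j$ and $\Phi_j$ is at most
$$\arcsin(e\zeta_j)\le5\zeta_j\le\alpha_j\eta .$$
Both arguments stay inside $(-\pi,\pi)$, so $|\hat B_j-B_j|\le\eta$. For $j=0$ this bound always holds, because $B_0=\frac12\langle(e^2)^2-(e^1)^2\rangle$. By (10),
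$$\hat B_j\ge G_j/2-4\eta\qquad\text{if }j=0\text{ or }G_j\le32\eta. \tag{13}$$

*Step 4: the decision.* At a level where (13) applies, source 2 cannot win. If source 1 does not win there either, then $G_j\le16\eta$. By (8), inequality (13) then applies at the next level. Starting from $j=0$, we conclude that source 1 wins unless $G_J\le16\eta$.

But $\langle|\xi|\rangle\ge\epsilon-\eta\ge\epsilon/2$. The function $z\arctan z$ is even and convex, and $\arctan z\ge\frac34\min(z,1)$ for $z\ge0$. Jensen's inequality, **A2** and the choice of $J$ give
$$G_J\ge\frac\epsilon4\arctan(2^{J-1}\epsilon)\ge\frac3{16}\min(2^{J-1}\epsilon^2,\epsilon)\ge\frac{300}{16}\eta>16\eta .$$
So source 1 wins.

*Step 5: the cost.* The variables $Y^k$ take
$$b_0=2\sum_jN_j\le C4^J\ln(K/\delta)$$
bits, and $4^J\le400^2\eta^2/\epsilon^4$. The number $Q^k$ takes at most $2\log_2(1/\epsilon)+7$ bits. This proves the bound on length.

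Let $K=2$ and consider $V$ first reports. The decisions on them are determined by their positions relative to the two thresholds $Q^2\pm4\eta$ and by the other $b_0$ bits of the second report. So at most $(V+1)^22^{b_0}$ patterns of decisions occur. Since $(V+1)^2\le2^{V/2+3}$, shattering requires $V\le2b_0+6$. •

### A.2 Proof of Theorem 2

**The hard processes.** Choose $L=2^\ell$ in $[12\epsilon/\eta,\,24\epsilon/\eta)$, and put $w=6L\epsilon$ and $\kappa=4w$. By **B1**,
$$\kappa\le576\,\epsilon^2/\eta\le1/3. \tag{14}$$
The *root* is the interval of length $w$ centered at $1/2$. Repeated bisection gives $2^j$ intervals of level $j$, for $0\le j\le\ell$. The left end, midpoint and right end of an interval $I$ are $I^-,I^0,I^+$. Its parent is $I'$.

Give an interval of level $j$ the weight $\nu_j$, where $\nu_j=1$ for $j<\ell$ and $\nu_\ell=L+2$. The total weight $N$ is at least $L^2$. For $u\in\{I^-,I^0,I^+\}$ define
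$$r(I,u)=\begin{cases}I^0-2(u-I^0)&\text{if }I\text{ is the root},\\ u&\text{otherwise.}\end{cases}$$
These values lie in $[1/4,3/4]$, and their average over $u$ is $I^0$.

Under the law $P_m$, $1\le m\le K$, the time steps are independent and are generated as follows.

1. Draw an interval $I_s$ with probability proportional to its weight.
2. Draw the $K$ predictions independently and uniformly from $\{I_s^-,I_s^0,I_s^+\}$.
3. Draw $X_s\in\{0,1\}$ with mean $r_s=r(I_s,\hat X_s^m)$.

The interval $I_s$ is included in $\mathcal F_{s-1}$. The auxiliary law $P_0$ is defined in the same way, with $r_s=I_s^0$.

Under $P_m$, predictor $m$ is exact except at the root. For $k\ne m$, the two ends of $I_s$ have total distance at least $w/L$ from $r_s$. Hence
$$E|\hat X_s^m-r_s|=\frac wN\le\frac\eta2,\qquad E|\hat X_s^k-r_s|\ge\frac w{3L}=2\epsilon .$$
Chernoff's bounds give $P_m(D_t^m>\eta)\le e^{-t\eta/6}$ and $P_m(D_t^k<\epsilon)\le e^{-t\epsilon/4}$. By **A1** and **B1**, each is at most $\delta/(8K)$. So a reliable system satisfies
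$$P_m(\hat Z_t\ne m)\le\delta':=4\delta/3\le1/3\qquad(1\le m\le K). \tag{15}$$

Let $T$ be the law of $(I_s,\hat X_s^m,X_s)$ under $P_m$, and let $F$ be its law under $P_0$. For $I$ of level $j$,
$$T(I,u,1)=\frac{\nu_j}{3N}\,r(I,u),\qquad F(I,u,1)=\frac{\nu_j}{3N}\,I^0, \tag{16}$$
with the complementary factors for $x=0$. The history $(I_s,X_s)_{s\le t}$ has the same law under all of $P_0,\dots,P_K$. Given this history, the $K$ prediction histories are independent. Under $P_m$ the triple of module $m$ has law $T$, and every other triple has law $F$.

A *$\rho$-pair* is a pair $(\sigma,\sigma')$ of uniform signs with $E\sigma\sigma'=\rho$.

**Lemma 1** *Let $\kappa\le\rho\le1$. There are a finitely valued random variable $W$, independent of the signs, and functions such that*
$$\big(I(W,\sigma'),\ u(W,\sigma),\ x(W)\big)$$
*has law $T$ for a $\rho$-pair and law $F$ for a $(-\rho)$-pair.*

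*Proof.* Write $[z]$ for the unit mass at $z$, and put $\partial I=[I^+]-[I^-]$. By (16),
$$(T-F)(\cdot,\cdot,1)=\frac1{3N}\sum_If_j\,[I]\otimes\partial I ,$$
where $j$ is the level of $I$ and
$$f_0=-w,\qquad f_j=w2^{-j-1}\quad(0<j<\ell),\qquad f_\ell=\frac w2+\frac wL .$$
For $x=0$ the sign is reversed.

Put $\phi_j=f_j+\dots+f_\ell$. Then $\phi_0=0$, and $0<\phi_j\le w$ for $j\ge1$. The measure $\partial I$ is the sum of the corresponding measures for the two halves of $I$. Comparing the coefficients of each $[I]$ gives
$$\sum_If_j\,[I]\otimes\partial I=\sum_{I\ne\text{root}}\phi_j\,([I]-[I'])\otimes\partial I. \tag{17}$$

For each nonroot $I$ and each $x\in\{0,1\}$, define a *block* as follows. The observation is $x$. The interval is $I$ if $\sigma'=1$, and $I'$ otherwise. The prediction is $I^+$ if $\sigma=2x-1$, and $I^-$ otherwise. Both ends of $I$ are among the three points of $I'$, so all four resulting cells are in the support of $T$ and $F$. For a $(\pm\rho)$-pair, the law of the block is the uniform law on these cells plus
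$$\pm(2x-1)\,\frac\rho4\,([I]-[I'])\otimes\partial I\otimes[x] .$$

Give the block weight $2\phi_j/(3N\rho)$. By (17), the signed parts of the blocks add up to $\pm(T-F)/2$.

Each cell belongs to at most two blocks. So the uniform parts give it mass at most $w/(3N\rho)\le1/(12N)$. By (16), the measure $(T+F)/2$ gives every cell mass at least $1/(12N)$. Subtracting the uniform parts from $(T+F)/2$ therefore leaves a nonnegative remainder.

Let $W$ select either a block, with its weight, or a cell, with its remaining mass. In the second case that cell is the output. The resulting law is $(T+F)/2\pm(T-F)/2$. •

We use the following result [6, inequality (10)]. Let two parties hold the two sides of any number of independent $\rho$-pairs. Let $\Pi$ be the transcript of an interactive protocol of $b$ bits. Let $\mathcal L_\rho$ be the joint law of $\Pi$ and one party's signs. Then
$$H(\mathcal L_\rho\mid\mathcal L_0)\le\rho^2b, \tag{18}$$
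where $H$ is relative entropy, here with natural logarithms. By conditioning, shared randomness may be used and included in $\mathcal L_\rho$.

**Lemma 2** *In this setting, $H(\mathcal L_\kappa\mid\mathcal L_{-\kappa})\le9\kappa^2b$ and $H(\mathcal L_{-\kappa}\mid\mathcal L_\kappa)\le9\kappa^2b$.*

*Proof.* As in [6], we shift the correlation by shared randomness. Start with correlation $0$ or $\rho=2\kappa/(1-\kappa)$. By (14), $\rho\le3\kappa\le1$. Independently with probability $\kappa$, replace each pair by $(z,-z)$, where $z$ is a shared uniform sign. The correlation becomes $-\kappa$ or $\kappa$, respectively.

Run the protocol on the new signs. A party's new signs are functions of its old signs and the shared randomness. So (18) and data processing give the first bound. Negating one party's signs gives the second. •

We also need an elementary fact. If an event has $P$-probability at least $1/2$ and $P'$-probability at most $q\le1/3$, then data processing gives
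$$H(P\mid P')\ge\tfrac12\ln\frac1{4q(1-q)}\ge c\ln\frac1q. \tag{19}$$

**Proof of (a).** By (15), some $m\ne1$ has $P_1(\hat Z_t=m)\le\delta'/(K-1)$, while $P_m(\hat Z_t=m)\ge2/3$.

Consider the joint law of the seed, the history $(I_s,X_s)_{s\le t}$ and all reports. Given the first two items, the reports are independent. Only those of modules $m$ and $1$ have different conditional laws under $P_m$ and $P_1$. So the relative entropy between the two joint laws is a sum of two terms. Each term concerns the seed, the history and a single report, once under $T$ and once under $F$.

Apply Lemma 1 with $\rho=\kappa$, independently at each time step, with the $W_s$ shared. The holder of the signs $\sigma_s$ can compute the report and write it in $b$ bits. The history $(I_s,X_s)$ is a function of the signs $\sigma_s'$ and the $W_s$. By Lemma 2, each of the two terms is at most $9\kappa^2b$. Now (19) gives
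$$18\kappa^2b\ge c\ln\frac{K-1}{\delta'}\ge\frac c2\ln\frac K\delta .$$
Together with (14), this proves (a).

**Proof of (b).** Choose $m$ with $P_0(\hat Z_t\ne m)\ge1/2$. Use Lemma 1 with $\rho=\kappa$, and let the holder of the $\sigma_s$ act as module $m$. The holder of the $\sigma_s'$ knows $I_s$ and $X_s$. It can therefore draw the other prediction and act as the other module.

This simulates $P_m$ for correlation $\kappa$, and $P_0$ for correlation $-\kappa$. Lemma 2, (15) and (19) give $9\kappa^2b\ge c\ln(1/\delta')$, which proves (b).

**Proof of (c).** We use the standard chaining bound [15, Section 8.3]. If $\mathcal C\subset\{0,1\}^n$ has VC dimension at most $V$, where $V\ge1$, and $y$ is uniform on $\{\pm1\}^n$, then
$$E\max_{v\in\mathcal C}\Big|\frac1n\sum_ly_lv_l\Big|\le C\sqrt{V/n}. \tag{20}$$

Let $n$ be the largest odd integer not exceeding $1/(3\kappa^2)$. Then $n\ge1/(9\kappa^2)$. Let $z_{s,l}$, for $s\le t$ and $l\le n$, be independent uniform signs. Hölder's inequality, applied to the second and fourth moments, gives
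$$\rho:=\frac1nE\Big|\sum_lz_{s,l}\Big|\ge\frac1{\sqrt{3n}}\ge\kappa .$$
Choose $l\in\{1,\dots,n\}$ and $y\in\{\pm1\}^n$ independently and uniformly. At time $s$, give module 1 the sign $z_{s,l}$, and give module 2 the sign of $\sum_{l'}y_{l'}z_{s,l'}$. For fixed $l$ and $y$, these are independent $(y_l\rho)$-pairs.

Fix $m\in\{1,2\}$ and run the simulation of (b) with this $\rho$, the sign of module $m$ serving as $\sigma$. It produces $P_m$ when $y_l=1$ and $P_0$ when $y_l=-1$. Thus
$$P_m(\hat Z_t=1)-P_0(\hat Z_t=1)=2E\big[y_l\mathbf 1(\hat Z_t=1)\big].$$

Condition on all randomness except $l$ and $y$. The first report now depends only on $l$, and the second only on $y$. So the vector of indicators of $\hat Z_t=1$, indexed by $l$, belongs to a family of VC dimension at most $V$ that does not depend on $y$. By (20), the last display is at most $2C\sqrt{V/n}$ in absolute value.

Using this for both values of $m$, together with (15), we obtain
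$$\tfrac13\le P_1(\hat Z_t=1)-P_2(\hat Z_t=1)\le4C\sqrt{V/n}.$$
Hence $V\ge c/\kappa^2$, and (14) proves (c). •

### A.3 Proofs of Theorem 3 and Corollary 4

Let $\lambda$ be a finitely supported balanced type. Write $\lambda_x$ for the conditional law of the two predictions given $X=x$, and $\pi_x$ for its common marginal. Call $\lambda$ *positive* if each $\lambda_x$ is positive on $(\operatorname{supp}\pi_x)^2$. For any $0<\beta<1$, the replacement
$$\lambda_x\ \longmapsto\ (1-\beta)\lambda_x+\beta\,\pi_x\otimes\pi_x \tag{21}$$
makes $\lambda$ positive and keeps it balanced.

**Lemma 3** *Let the time steps be independent with a positive balanced law $\lambda$. For any elementary modular system there is $a>0$ with the following property. For every $t$, the probability of $\hat Z_t=2$, plus the probability of $\hat Z_t=1$ with the predictors exchanged, is at least $a$.*

*Proof.* Fix $t$, the seed and the observations. The two prediction histories have joint law $\Lambda=\bigotimes_s\lambda_{X_s}$ and common marginal $\pi=\bigotimes_s\pi_{X_s}$. Let $p_0$ be the least positive mass of any $\lambda_x$, and put $\Gamma=4/p_0^3$. We first prove the reverse hypercontractive bound (compare [11])
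$$\Lambda(A\times B)\ge\big(\pi(A)\pi(B)\big)^\Gamma. \tag{22}$$

Let $\omega$ and $\omega'$ be laws on $\operatorname{supp}\pi_x$, and put $v=\|\omega-\pi_x\|_1+\|\omega'-\pi_x\|_1$. We construct a coupling $\gamma$ of $\omega$ and $\omega'$.

* If $v\le p_0$, take $\gamma=\lambda_x+\omega\otimes\omega'-\pi_x\otimes\pi_x$, which is nonnegative. Bounding relative entropy by $\chi^2$ gives $H(\gamma\mid\lambda_x)\le v^2/p_0$.
* If $v>p_0$, take $\gamma=\omega\otimes\omega'$. Then $H(\gamma\mid\lambda_x)\le\ln(1/p_0)\le v^2/p_0^3$.

In both cases Pinsker's inequality yields
$$H(\gamma\mid\lambda_x)\le\Gamma\big(H(\omega\mid\pi_x)+H(\omega'\mid\pi_x)\big).$$

Assume $\pi(A)\pi(B)>0$. Couple $\pi(\cdot\mid A)$ and $\pi(\cdot\mid B)$ one time step after another, applying this construction to the conditional law of each given its own past. By the chain rule, the coupling has relative entropy at most $-\Gamma\ln(\pi(A)\pi(B))$ with respect to $\Lambda$. It is supported on $A\times B$, so this relative entropy is at least $-\ln\Lambda(A\times B)$. This proves (22).

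The decision relation is definable in the real field with exponentiation, which is o-minimal [16]. For such a relation, [3, Theorem 3.1] gives a constant $a_0>0$ with the following property. For any two finitely supported probability measures on the reports, there are two sets, each of measure at least $a_0$, on whose product the decision is constant.

Apply this to the laws of the two reports under $\pi$. We obtain sets $A,B$ of histories, with $\pi(A),\pi(B)\ge a_0$, such that the decision is constant on $A\times B$. This decision is wrong for one of the two orders of the predictors. The probabilities of $A\times B$ under the two orders are $\Lambda(A\times B)$ and $\Lambda(B\times A)$. By (22), both are at least $a=a_0^{2\Gamma}$. Averaging over the seed and the observations completes the proof. •

**Proof of Theorem 3.** *C2 implies C3.* Map a type to the law of $(\hat X^2,X)$ minus the law of $(\hat X^1,X)$. The image of $\mathcal S$ is a weak-* compact convex set of signed measures that does not contain zero. By the Hahn–Banach theorem, there is a continuous $\Psi$ on $[0,1]^2$ with
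$$\int\big(\Psi(u_2,x)-\Psi(u_1,x)\big)\,d\lambda(u_1,u_2,x)>0 \tag{23}$$
for all $\lambda\in\mathcal S$. Adding a constant, we may assume $\Psi\ge0$.

The types satisfying (23) form an open set. Take $g=e^{-\Psi}$. On a sequence of such a type, $t^{-1}\ln(\mu_t^1/\mu_t^2)$ tends to the integral in (23). Hence $\mu_t^1\to1$.

*C3 implies C1.* The rule (2) is elementary. The effect of the initial grades disappears in the limit: $\mu_t^1\to1$ means that the ratio of the two products of memberships tends to infinity. So $\mu_t^2\to1$ when the predictors are exchanged.

*C1 implies C2.* Suppose that $\mathcal S$ contains a balanced type. Round all three coordinates to the same fine grid, and apply (21) with small $\beta$. This gives a positive balanced type $\lambda$ in the neighborhood of **C1**.

An independent sequence with law $\lambda$ has type $\lambda$ almost surely. By **C1** and dominated convergence, both error probabilities in Lemma 3 tend to zero. This is a contradiction. •

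**Proof of Corollary 4.** (a) We have
$$\langle(e^k)^2-(e^m)^2\rangle=\langle(r-\hat X^k)^2\rangle-\langle(r-\hat X^m)^2\rangle+2\langle(X-r)(\hat X^m-\hat X^k)\rangle .$$
The first term is at least $(D_t^k)^2$, and the subtracted term is at most $D_t^m$. The last term is an average of bounded martingale differences and tends to zero almost surely. The lower limit is therefore at least $\epsilon^2-\eta>0$, which gives $\mu_t^k/\mu_t^m\to0$.

(b) Choose $(r,\hat X^2)$ uniformly among the $2L$ ordered pairs of adjacent points of $\{0,1/L,\dots,1\}$. Put $\hat X^1=r$, except that when $r\in\{0,1\}$, put $\hat X^1=1-r$ with probability $1/L$. Draw $X\in\{0,1\}$ with mean $r$. Then
$$E|\hat X^1-r|=L^{-2},\qquad|\hat X^2-r|=L^{-1}.$$

Both predictors give mass $1/L$ to each interior grid point and $1/(2L)$ to each end. For both, the conditional mean of $X$ given the prediction $u$ is $u$ at interior points, $1/L$ at $u=0$, and $1-1/L$ at $u=1$. So the law is balanced.

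Apply (21), taking $r=X$ on the added component. For small $\beta$ we still have $E|\hat X^1-r|<\eta$ and $E|\hat X^2-r|>\epsilon$. By the strong law of large numbers, independent repetitions form a process of the required kind, and so does the process with the predictors exchanged. Lemma 3 shows that the two error probabilities cannot both tend to zero. •
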